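\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\we}{\widetilde{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Focused Width in Adversarial Fake Detection:\\ A Logarithmic Separation for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the fake detection model of Mendelson, Paouris and Vershynin, an adversary sees a sample $X\in\R^n$ and replaces it by $X+rt$, with $t$ taken from a given set $T$. For any law of $X$, the detectability radius $r_X(T)$ is at most a constant times the focused width $\we_X(T)$. The reverse inequality was conjectured for Gaussian data. Huang refuted it by exhibiting a gap of order $\sqrt{\log n}$.

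We prove that a larger gap occurs for \emph{every} data distribution. If $X$ is integrable and is not supported on a proper subspace of $\R^n$, then some finite origin-symmetric set $T$ satisfies $\we_X(T)\ge c\log n\cdot r_X(T)$, where $c>0$ is universal. No independence, symmetry or smoothness of $X$ is assumed. For Gaussian data and permutation-invariant sets we also find the exact constant: the largest possible ratio is $(\frac1{4\pi}+o(1))\log n$.
\end{abstract}

\section{Introduction}

A forger who can inspect the data before altering them is harder to catch than one who cannot. Classical detection theory treats the second kind of adversary, whose signal is chosen independently of the noise; see, for example,~\cite{Baraud,DJ}. The first kind, the insider, was studied by Mendelson, Paouris and Vershynin~\cite{MPV} and by Smirnov~\cite{Smirnov}.

In the insider model, the genuine sample is a random vector $X$ in $\R^n$, and a set of tricks $T\subset\R^n$ and a scale $r>0$ are known to everyone. The adversary looks at $X$, picks $t(X)\in T$, and outputs $X+rt(X)$. A test is a Borel set $A$ of points that are accepted as genuine. The adversary can pass the test exactly when $X\in A-rT$. Accordingly, $r$ is called detectable if some test satisfies
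\begin{equation}\label{eq:detectable}
\Prob\{X\in A\}\ge0.9,\qquad \Prob\{X\in A-rT\}\le0.1,
\end{equation}
with outer probability in the second condition if needed. The \textbf{\textit{detectability radius}} $r_X(T)$ is the supremum of the scales that are not detectable, where $\sup\emptyset=0$.

To estimate this radius, the authors of~\cite{MPV} introduced the \textbf{\textit{focused width}}.

\begin{definition}\label{def:width}
For $T\subset\R^n$, let
\[
\we_X(T):=\inf_{U}\ \E\sup_{u\in U}\langle X,u\rangle,
\]
where $U$ ranges over the origin-symmetric subsets of $\R^n$ that contain, for each $t\in T$, a vector $u$ with $\langle t,u\rangle\ge1$.
\end{definition}

We drop the subscript $X$ when $X\sim N(0,I_n)$. By~\cite[Theorem~5.3]{MPV}, the bound $r_X(T)\le20\,\we_X(T)$ holds for every $X$ and every origin-symmetric $T$. The same paper conjectured that $r(T)\asymp\we(T)$ for all such $T$.

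Huang~\cite[Theorem~1]{Huang} disproved the conjecture by showing that origin-symmetric sets with $\{-1,1\}^n\subset T\subset(2\mathbb Z+1)^n$ satisfy
\begin{equation}\label{eq:huang}
\we(T)\gtrsim\sqrt{\log n}\cdot r(T).
\end{equation}
These sets give no larger gap: their focused width is $\sqrt{2/\pi}$, and Smirnov's attack on the hypercube~\cite[Proposition~2]{Smirnov} shows that $r(T)\gtrsim1/\sqrt{\log n}$. Huang also treated data with i.i.d.\ symmetric coordinates, obtaining a gap of order $n^{1/4}$ for the Laplace law. That estimate depends on the characteristic function of a coordinate. It stays bounded as $n\to\infty$ whenever this function has a real zero, as it does for the uniform law on a cube.

One may therefore ask whether the focused width has the right order for some other distribution, perhaps one with dependent coordinates. We show that it does not, and that the factor $\sqrt{\log n}$ in~\eqref{eq:huang} can always be replaced by $\log n$ for a suitable set of tricks. Call $X$ \emph{nondegenerate} if $0<\E|\langle X,u\rangle|<\infty$ for all $u\neq0$. This says only that $X$ is integrable and that its support spans $\R^n$.

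\begin{theorem}\label{thm:main}
There are universal constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every nondegenerate random vector $X$ in $\R^n$, there is a finite origin-symmetric set $T\subset\R^n$ such that $0<\we_X(T)<\infty$ and
\[
\we_X(T)\ge c\log n\cdot r_X(T).
\]
\end{theorem}

The problem is close to Talagrand's question on convex subsets of sumsets. For the Gaussian measure, a bounded dilate of $A+A+A$ contains a large convex set whenever $A$ is large~\cite{HST}, while two summands do not suffice~\cite[Proposition~2.6]{Talagrand}. Our construction gives an obstruction of the latter kind for all distributions.

\begin{corollary}\label{cor:sumset}
For $n$ and $X$ as in Theorem~\ref{thm:main}, there is a Borel set $A$ with $\Prob\{X\in A\}\ge0.9$ such that $c'\log n\cdot(A-A)$ contains the unit ball of no norm $h$ with $\E h(X)\le1$. Here $c'>0$ is universal.
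\end{corollary}

Both statements are proved in Section~\ref{sec:main}. We keep two devices from~\cite{Huang}: a width bound by conditional Jensen's inequality, and a periodic test, an idea that goes back to~\cite{Smirnov}. We apply them to the biased cube
\[
Q_{m,p}:=\{-p,1-p\}^m
\]
with $p$ polynomially small. (Two-point laws also obstruct representations as sums of two Gaussian variables; see~\cite[Proposition~15.12]{Ercan}.) The bias gains a factor $\sqrt{\log(1/p)}$ in the width. A trick now rotates an empirical Fourier coefficient by the small angle $2\pi p$, and this can still be detected.

The main difficulty is that the width bound needs independent random signs, which a general $X$ does not provide. We produce them by conditioning on Gaussian linear measurements $HX$. This is a version of the pinning lemma of Montanari~\cite{Montanari} and Raghavendra and Tan~\cite{RT}; related entropy increments for Gaussian measurements appear in~\cite{RP}. We then place all tricks in $\ker H$. The adversary cannot change $HX$, so the tester can use the same conditioning.

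In Section~\ref{sec:gaussian} we return to Gaussian data and prove a converse for permutation-invariant sets, a class that includes the hypercube and the odd grid. In this class the largest ratio is $(\frac1{4\pi}+o(1))\log n$, and a biased cube attains it.

Throughout, $|\cdot|$ is the Euclidean norm, $\one$ is the all-ones vector, $\odot$ is the coordinatewise product, and $\gamma_n$ is the standard Gaussian measure.

\section{Proof of Main Result}\label{sec:main}

\subsection{Focused Width}

For nondegenerate $X$ we have
\begin{equation}\label{eq:seminorm}
\we_X(T)=\inf\{\E h(X): h\text{ is a seminorm on }\R^n,\ h\ge1\text{ on }T\}.
\end{equation}
Indeed, $u\mapsto\E|\langle X,u\rangle|$ is a norm. Hence a set $U$ of finite width in Definition~\ref{def:width} is bounded, and its support function is a seminorm that is at least $1$ on $T$. Conversely, every seminorm is the support function of a compact origin-symmetric set.

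The radius and the width are unchanged if one invertible linear map is applied to both $X$ and $T$. By John's theorem we may therefore assume, for the rest of this section, that
\begin{equation}\label{eq:john}
|u|\le\E|\langle X,u\rangle|\le\sqrt n\,|u|\qquad(u\in\R^n).
\end{equation}

\begin{fact}\label{fact:finite}
Every seminorm $h$ satisfies $h(x)\le|x|\,\E h(X)$. If $T$ is origin-symmetric and $0<w<\we_X(T)$, then $T$ has a finite origin-symmetric subset of focused width at least $w$.
\end{fact}

\begin{proof}
Choose $u$ with $\langle x,u\rangle=h(x)$ and $|\langle\cdot,u\rangle|\le h$. Then $|u|\le\E h(X)$ by~\eqref{eq:john}, which proves the first claim. It follows that the seminorms with $\E h(X)\le w$ form a compact set for locally uniform convergence. By~\eqref{eq:seminorm}, the open sets $\{h:h(t)<1\}$, $t\in T$, cover it. Take the points $t$ of a finite subcover together with their negatives.
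\end{proof}

Let $b,m\ge1$ be integers and $N=mb$. Split $\{1,\dots,N\}$ into blocks $I_1,\dots,I_m$ of size $b$, and for $z\in\R^N$ put
\[
\Theta z:=\Big(\sum_{j\in I_i}z_j\Big)_{i\le m},\qquad
\lambda(z):=\min_{i\le m}\sum_{j\in I_i}|z_j|.
\]

\begin{lemma}\label{lm:width}
Let $p=2^{-b}$, and let $\|\cdot\|$ be a seminorm on $\R^m$ that is at least $1$ on $Q_{m,p}$. If $\varepsilon$ is uniform on $\{-1,1\}^N$, then for every $z\in\R^N$,
\[
\Prob\big\{\|\Theta(\varepsilon\odot z)\|\ge\lambda(z)/2\big\}\ge\frac18.
\]
\end{lemma}

\begin{proof}
We may assume that all $z_j\ge0$. Set $a_i=\sum_{j\in I_i}z_j$. Let $\eta_i=1-p$ if $\varepsilon_j=1$ for all $j\in I_i$, and let $\eta_i=-p$ otherwise. The $\eta_i$ are independent and centered, and $\eta\in Q_{m,p}$.

For $j\in I_i$, the variable $\E[\varepsilon_j\mid\eta]$ is a centered function of $\eta_i$ that equals $1$ when $\eta_i=1-p$. It is therefore $\eta_i/(1-p)$. With $S=\Theta(\varepsilon\odot z)$, Jensen's inequality gives $\E\|S\|\ge\E\|a\odot\eta\|$.

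As a function of a single $a_i$, the right side is convex. It is minimal at $a_i=0$, again by Jensen's inequality, so it is nondecreasing on $[0,\infty)$. Lowering each $a_i$ to $\lambda(z)$ yields
\[
\E\|S\|\ge\lambda(z)\,\E\|\eta\|\ge\lambda(z).
\]
Every Rademacher sum in a normed space satisfies $\E\|S\|^2\le2(\E\|S\|)^2$~\cite{LO}. The Paley--Zygmund inequality now gives $\Prob\{\|S\|\ge\frac12\E\|S\|\}\ge\frac18$.
\end{proof}

\subsection{A Periodic Detection Test}

For $0<p\le1/2$, $s\ge0$ and $y\in\R^m$, define
\[
F_s(y):=\frac1m\sum_{j=1}^me^{\mathrm isy_j},\qquad
\mathcal C_p:=\{\zeta\in\mathbb C\setminus\{0\}:|\arg\zeta|<\pi p\}.
\]
The test accepts when $F_{2\pi/r}$ lies in the sector $\mathcal C_p$.

\begin{fact}\label{fact:rotate}
If $r>0$ and $v\in Q_{m,p}\cup(-Q_{m,p})$, then $F_{2\pi/r}(y)$ and $F_{2\pi/r}(y+rv)$ do not both lie in $\mathcal C_p$.
\end{fact}

\begin{proof}
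Modulo $1$, the coordinates of $v$ are all equal to $-p$ or all equal to $p$. Thus $F_{2\pi/r}(y+rv)=e^{\mp2\pi\mathrm ip}F_{2\pi/r}(y)$. Since $p\le1/2$, the open sector $\mathcal C_p$ is disjoint from its rotations by $\pm2\pi p$.
\end{proof}

To bound the radius we must detect every scale above a threshold. We therefore need an estimate that is uniform in the frequency.

\begin{lemma}\label{lm:test}
For $g\sim N(0,I_m)$ and $s_0>0$,
\[
\Prob\big\{F_s(g)\notin\mathcal C_p\text{ for some }s\in[0,s_0]\big\}\le\frac{s_0\,e^{s_0^2/2}}{2p\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $R(s)=F_s(g)-e^{-s^2/2}$. Then $R(0)=0$, and $R'(s)$ is an average of $m$ independent centered variables of variance at most $1$. Hence
\[
\E\sup_{0\le s\le s_0}|R(s)|\le\int_0^{s_0}\E|R'(s)|\,ds\le\frac{s_0}{\sqrt m}.
\]
For $q>0$, the sector contains the open disc with center $q$ and radius $q\sin(\pi p)\ge2pq$. So the event in the lemma forces $\sup|R|\ge2pe^{-s_0^2/2}$. Apply Markov's inequality.
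\end{proof}

\subsection{Random Signs by Pinning}

Let $g_1,\dots,g_n$ be independent $N(0,I_n)$ vectors, independent of $X$. Given $k,N\ge1$ with $k+N\le n$, let $H$ be the matrix with rows $g_1,\dots,g_k$, and let $G$ be the matrix with rows $g_{k+1},\dots,g_{k+N}$.

We resample $X$ from its conditional law given $(H,HX)$. More precisely, let $\xi$ be uniform on $[0,1]$ and independent of everything else, and put
\[
X'=\Psi(H,HX,\xi),\qquad D=X-X',
\]
where $\Psi$ is a Borel map that realizes this conditional law. Let
\[
Z_j=\langle g_j,X\rangle,\qquad \mathcal F_k=\sigma(g_1,\dots,g_n,Z_1,\dots,Z_k).
\]
The vectors $g_{k+1},\dots,g_n$ are independent of $(H,X,\xi)$. Hence $D$ is independent of $G$, and $X,X'$ are conditionally i.i.d.\ given $\mathcal F_k$. In particular, $HD=0$ almost surely, and given $(H,G)$ the vector $X'$ has the same law as $X$.

Write $[a]=\lfloor na\rfloor/n$, applied coordinatewise to vectors, and define
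\begin{equation}\label{eq:W}
W:=[GX]-[GX'],\qquad\text{so that}\qquad\|W-GD\|_\infty\le1/n.
\end{equation}
Let $\varepsilon$ be an independent uniform sign vector in $\R^N$. Denote by $\Delta(H,G)$ the total variation distance between the conditional laws of $W$ and $\varepsilon\odot W$ given $(H,G)$.

\begin{lemma}\label{lm:pin}
For every $1\le N\le n/4$ there is $1\le k\le n/4$ such that
\[
\E\Delta(H,G)\le CN\sqrt{\frac{\log n}{n}},
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
Let $\Ent$ denote Shannon entropy, and set $e_k=\Ent([Z_{k+1}]\mid\mathcal F_k)$. The pairs $(g_j,Z_j)$ are exchangeable, so $\Ent([Z_j]\mid\mathcal F_k)=e_k$ for all $j>k$. Conditioning reduces entropy, so $e_k$ is nonincreasing in $k$.

By~\eqref{eq:john}, $\E|Z_1|\le n$. The integer-valued variable $n[Z_1]$ thus has first absolute moment at most $n^2+1$. Comparison with a two-sided geometric law gives $0\le e_k\le\Ent([Z_1])\le C_1\log n$. Now sum $e_k-e_{k+N}$ over the positive multiples $k$ of $N$ that do not exceed $n/4$. The sum telescopes and has at least $n/(8N)$ terms. Hence, for one such $k$,
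\begin{equation}\label{eq:increment}
e_k-e_{k+N}\le\frac{8C_1N\log n}{n}.
\end{equation}

Let $\nu$ be the conditional law of $[GX]$ given $\mathcal F_k$, and let $\nu^*$ be the product of its one-dimensional marginals. The variables $[Z_{k+1}],\dots,[Z_{k+j-1}]$ are $\mathcal F_{k+j-1}$-measurable, so the chain rule gives
\[
\Ent([GX]\mid\mathcal F_k)\ge\sum_{j=1}^Ne_{k+j-1}\ge Ne_{k+N}.
\]
Therefore
\[
\E\,\mathrm{KL}(\nu\,\|\,\nu^*)=Ne_k-\Ent([GX]\mid\mathcal F_k)\le N(e_k-e_{k+N}).
\]
By~\eqref{eq:increment} and Pinsker's inequality, $\E\,\TV(\nu,\nu^*)\le C_2N\sqrt{(\log n)/n}$.

Given $\mathcal F_k$, the vector $W$ is the difference of two independent samples from $\nu$. Replacing $\nu$ by $\nu^*$ changes its law by at most $2\TV(\nu,\nu^*)$. After this replacement the coordinates are independent and symmetric, so multiplication by $\varepsilon$ preserves the law. Thus the conditional laws of $W$ and $\varepsilon\odot W$ given $\mathcal F_k$ are within $4\TV(\nu,\nu^*)$ of each other. Convexity of total variation completes the proof.
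\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
b=\Big\lfloor\frac{\log_2n}{10}\Big\rfloor,\qquad p=2^{-b},\qquad m=16^b,\qquad N=mb.
\]
Then $N\le n^{2/5}\log_2n$. For large $n$, Lemma~\ref{lm:pin} provides $k$ with $k+N\le n/2$ and $\E\Delta=o(1)$. Every $o(1)$ term in this proof is uniform in the law of $X$. Put $\Gamma=\Theta G$.

\medskip\noindent\textit{Choice of the matrices.}
Let $\mathcal E$ be the event that
\begin{equation}\label{eq:good}
F_s(\Gamma D)\in\mathcal C_p\ \text{ for all }s\ge0\text{ with }s|D|\le1,
\qquad\text{and}\qquad
\lambda(GD)\ge\frac{b|D|}{40}.
\end{equation}
Both conditions hold if $D=0$. Conditionally on a nonzero value of $D$, the vectors $GD/|D|$ and $\Gamma D/(\sqrt b\,|D|)$ are standard Gaussian in $\R^N$ and $\R^m$. For the first condition we use Lemma~\ref{lm:test} with $s_0=\sqrt b$. For the second we use a union bound over the blocks, noting that the $\ell_1$-ball of radius $b/40$ in $\R^b$ has volume $(b/20)^b/b!\le(e/20)^b$. This gives
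\[
\Prob(\mathcal E^c)\le\frac{\sqrt b}{2}\Big(\frac{\sqrt e}{2}\Big)^b+\Big(\frac{16e}{20\sqrt{2\pi}}\Big)^b=o(1),
\]
because both bases are less than $0.87$.

The least singular value of a $d\times n$ standard Gaussian matrix, $d\le n$, is at least $\sqrt n-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$~\cite[Theorem~II.13]{DS}. For the matrix with rows $g_1,\dots,g_{k+N}$, it is therefore at least $1$ with probability $1-o(1)$. By Markov's inequality, for $n\ge n_0$ we can fix a realization of $(H,G)$ with the following properties. From now on, probabilities refer only to $X$, $\xi$ and $\varepsilon$.
\begin{enumerate}
\item[(a)] For every $z\in\R^N$ there is $x\in\ker H$ with $Gx=z$ and $|x|\le|z|$.
\item[(b)] $\Prob(\mathcal E^c)\le0.001$ and $\Delta(H,G)\le0.001$.
\item[(c)] $HD=0$ almost surely, and $X'$ has the same law as $X$.
\end{enumerate}
Define the origin-symmetric set
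\[
T_0:=\{t\in\ker H:\ \Gamma t\in Q_{m,p}\cup(-Q_{m,p})\}.
\]
Choose a quantile $\sigma\ge0$ such that $\Prob\{|D|\le\sigma\}\ge0.91$ and $\Prob\{|D|\ge\sigma\}\ge0.09$. We compare both the radius and the width of $T_0$ with $\sigma$.

\medskip\noindent\textit{The radius.}
The event $\mathcal E\cap\{|D|\le\sigma\}$ has probability greater than $0.9$. By Fubini's theorem, this remains true when $\xi$ is frozen at a suitable value $\xi_0$. Put $\psi(x)=\Psi(H,Hx,\xi_0)$ and
\[
A_r:=\big\{x\in\R^n:\ F_{2\pi/r}\big(\Gamma(x-\psi(x))\big)\in\mathcal C_p\big\}.
\]
If $r>0$ and $r\ge2\pi\sigma$, then~\eqref{eq:good} gives $\Prob\{X\in A_r\}\ge0.9$. For $t\in T_0$ we have $\psi(x+rt)=\psi(x)$, since $Ht=0$. Fact~\ref{fact:rotate} then shows that
\begin{equation}\label{eq:disjoint}
A_r\cap(A_r-rT_0)=\emptyset.
\end{equation}
So $A_r$ satisfies~\eqref{eq:detectable} for all such $r$, and
\begin{equation}\label{eq:radius}
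r_X(T_0)\le2\pi\sigma.
\end{equation}

\medskip\noindent\textit{The width.}
Let $h$ be a seminorm with $h\ge1$ on $T_0$, and write $w=\E h(X)$. By~(a), the formula
\[
\|y\|:=\inf\{h(x):x\in\ker H,\ \Gamma x=y\}
\]
defines a seminorm on $\R^m$. It is at least $1$ on $Q_{m,p}$. By~(a) and Fact~\ref{fact:finite},
\begin{equation}\label{eq:lip}
\|\Theta z\|\le w|z|\qquad(z\in\R^N).
\end{equation}
Taking $z=-(p/b)\one$, for which $\Theta z\in Q_{m,p}$, we get $w\ge N^{-1/2}$.

By~\eqref{eq:W} we have $|W-GD|\le1$. Together with~(c) and~\eqref{eq:lip}, this yields
\begin{equation}\label{eq:upper}
\E\|\Theta W\|\le\E\|\Gamma D\|+w\le\E h(X-X')+w\le3w.
\end{equation}
On the other hand, the event $\mathcal E\cap\{|D|\ge\sigma\}$ has probability at least $0.089$. On this event,
\[
\lambda(W)\ge\ell:=\frac{b\sigma}{40}-\frac bn.
\]
Apply Lemma~\ref{lm:width} conditionally on $W$, and then use~(b) to remove the signs:
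\[
\Prob\{\|\Theta W\|\ge\ell/2\}
\ge\Prob\{\|\Theta(\varepsilon\odot W)\|\ge\ell/2\}-0.001
\ge\frac{0.089}{8}-0.001>0.01.
\]
With~\eqref{eq:upper}, this gives $\ell\le600w$. Since $b/n\le N^{-1/2}\le w$ for large $n$, we conclude that $b\sigma/40\le601w$. By~\eqref{eq:seminorm},
\begin{equation}\label{eq:width}
\we_X(T_0)\ge w_0:=\max\Big\{\frac1{\sqrt N},\ \frac{b\sigma}{24040}\Big\}>0.
\end{equation}

\medskip\noindent\textit{Conclusion.}
Fact~\ref{fact:finite} provides a finite origin-symmetric set $T\subset T_0$ with $\we_X(T)\ge w_0/2$. Its focused width is finite because $0\notin T$. By~\eqref{eq:radius}, $r_X(T)\le r_X(T_0)\le2\pi\sigma$. Since $b\asymp\log n$, the theorem follows.\qed

\subsection{Proof of Corollary~\ref{cor:sumset}}

The statement is invariant under invertible linear maps, so we may use the construction above. If $c'$ is a small enough universal constant, then $r:=w_0/(2c'\log n)$ is at least $2\pi\sigma$. Take $A=A_r$, and let $h$ be a norm with $\E h(X)\le1$. By~\eqref{eq:seminorm} and~\eqref{eq:width}, some $t\in T_0$ has $h(w_0t/2)<1$. But $rt\notin A-A$ by~\eqref{eq:disjoint}, so $w_0t/2\notin c'\log n\cdot(A-A)$.\qed

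\section{Gaussian Data: The Sharp Constant}\label{sec:gaussian}

We now take $X\sim N(0,I_n)$ and ask how large the gap can be. For sets that are invariant under permutations of the coordinates, we answer this to first order.

\begin{theorem}\label{thm:gaussian}
As $n\to\infty$,
\[
\sup_T\frac{\we(T)}{r(T)}=\Big(\frac1{4\pi}+o(1)\Big)\log n,
\]
where the supremum is over all origin-symmetric, permutation-invariant sets $T\subset\R^n$ with $0<\we(T)<\infty$. The same asymptotic ratio is attained by $T=Q_{n,p}\cup(-Q_{n,p})$ with $p=n^{-1/4}$.
\end{theorem}

For the upper bound we must construct an attack. A set of large focused width contains a trick whose coordinates have a subgaussian empirical law. Similar reductions are used for the permutation-invariant convexity problem in~\cite{Talagrand,Song}. We embed this law in Brownian motion and use the fact that a Brownian motion stopped by time $1$ is an average of two standard Gaussian variables; compare~\cite{Eldan} and~\cite[Lemma~2.4]{Song}. The constant comes from the tail of the stopping time.

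\subsection{A Skorokhod Embedding}

\begin{lemma}\label{lm:embed}
Let $0<\delta<1/2$, and let $Y$ be a centered, finitely valued random variable with $\E e^{Y^2/2}\le L$. There is a randomized stopping time $\tau$ for a standard Brownian motion $B$ such that the stopped path is bounded, $B_\tau$ has the law of $Y$, and
\[
\Prob\{\tau>s\}\le C(L,\delta)\,e^{-(1-\delta)\pi\sqrt s}\qquad(s>0).
\]
\end{lemma}

\begin{proof}
We use the classical exit estimate: a Brownian motion started in an interval of length $\ell$ stays there up to time $s$ with probability at most $2e^{-\pi^2s/(2\ell^2)}$.

Choose $R=R(L)$ so that $\E[(1+|Y|);\,|Y|>R]\le1/2$. Let $\mu$ be the law of $Y$, and let $\mu_0$ be its conditional law on $[-R,R]$. Then
\[
\mu=\sum_{|y|>R}\mu\{y\}\,(\delta_y+|y|\mu_0)+c_0\mu_0,
\qquad c_0=1-\E[(1+|Y|);\,|Y|>R]\ge0,
\]
where $\delta_y$ is the point mass at $y$. Thus $\mu$ is a finite mixture of point masses in $[-R,R]$ and of two-point laws
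\[
\frac{\delta_y+|y|\delta_x}{1+|y|},\qquad|x|\le R<|y|.
\]
The components with a given outer point $y$ have total weight $(1+|y|)\mu\{y\}$. Let $V$ be the barycenter of a random component. Then $\E V=0$ and $|V|\le R+1$.

First embed $V$ by Skorokhod's randomized two-point construction. This takes a time $\tau_1$, during which the path stays in $[-R-1,R+1]$. Next, draw a component from its conditional law given $V=B_{\tau_1}$, and wait a further time $\tau_2$ until the path hits its support. Then $\tau=\tau_1+\tau_2$ embeds $\mu$, and the stopped path is bounded.

The exit estimate gives $\Prob\{\tau_1>\delta s\}\le2e^{-c(L)\delta s}$, and also
\[
\Prob\{\tau_2>(1-\delta)s\}\le2\,\E\Big[(1+|Y|)\exp\Big(-\frac{(1-\delta)\pi^2s}{2(|Y|+R)^2}\Big)\Big].
\]
Since $\frac{\pi^2s}{2\ell^2}+\frac{\ell^2}{2}\ge\pi\sqrt s$ for all $\ell>0$, the last expression is at most
\[
2e^{-(1-\delta)\pi\sqrt s}\ \E\big[(1+|Y|)e^{(1-\delta)(|Y|+R)^2/2}\big].
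\]
This expectation is bounded in terms of $L$ and $\delta$. Adding the two tail bounds proves the lemma.
\end{proof}

\subsection{An Undetectable Attack}

In this subsection, norms and inner products of functions are taken in $L^2$ of the standard Gaussian measure. To pass from one coordinate to $n$ coordinates we use the permanent method of Han and Niles-Weed~\cite{HNW}. We include a proof of the form we need, in which the reference measure is not the average of the components.

\begin{fact}\label{fact:perm}
Let $f_1,\dots,f_n$ be probability densities with respect to $\gamma_1$. Put
\[
\alpha=\frac1n\sum_j\|f_j-1\|^2,\qquad\beta=\Big\|\frac1n\sum_jf_j-1\Big\|^2,
\]
and suppose that $\alpha\le1/2$. Then $f(x)=\frac1{n!}\sum_{\rho\in S_n}\prod_jf_{\rho(j)}(x_j)$ satisfies $\|f\|^2\le e^{2n\beta}/(1-\alpha)$.
\end{fact}

\begin{proof}
Let $M=(\langle f_i,f_j\rangle)_{i,j}$, so that $\|f\|^2=\operatorname{per}(M)/n!$. Let $\theta_1\ge\dots\ge\theta_n\ge0$ be the eigenvalues of $M/n$. Take a circular complex Gaussian vector $\zeta$ with covariance $M$. Wick's formula and the AM--GM inequality give
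\[
\operatorname{per}(M)=\E\prod_j|\zeta_j|^2\le\E\big(|\zeta|^2/n\big)^n
=n!\sum_{k_1+\dots+k_n=n}\ \prod_j\theta_j^{k_j}.
\]
The last equality holds because $|\zeta|^2/n$ has the law of $\sum_j\theta_jE_j$, with independent standard exponential variables $E_j$.

With $u=\one/\sqrt n$, we have $M/n=uu^\top+P$, where $P$ is positive semidefinite, $\operatorname{tr}P=\alpha$ and $u^\top Pu=\beta$. Hence $\theta_1\ge1$ and $\sum_{j\ge2}\theta_j\le\alpha$. For a unit vector $x=au+x'$ with $x'\perp u$,
\[
x^\top(M/n)x\le a^2+2a^2\beta+2\alpha|x'|^2\le1+2\beta.
\]
So $\theta_1\le1+2\beta$, and $\|f\|^2\le\theta_1^n\prod_{j\ge2}(1-\theta_j)^{-1}\le e^{2n\beta}/(1-\alpha)$.
\end{proof}

For $y\in\R^n$ and $\rho\in S_n$, write $y_\rho=(y_{\rho(j)})_{j\le n}$.

\begin{lemma}\label{lm:attack}
Fix $L\ge1$ and $0<\delta<1/2$, and set $\kappa=2\pi(1-\delta)^2/\log n$. Suppose that $\sum_jy_j=0$ and $\frac1n\sum_je^{y_j^2/2}\le L$. Then there are random vectors $Z^+,Z^-$ and a random permutation $\rho$ such that
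\[
Z^+-Z^-=2\kappa y_\rho,
\]
and the laws of $Z^+$ and $Z^-$ are within $o(1)$ of $\gamma_n$ in total variation, uniformly in $y$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:embed} to the empirical law of $y$, and put $Y=B_\tau$. Let $g\sim N(0,1)$ be independent of $(B,\tau)$, and define
\[
s=\frac{1-\delta}{\kappa^2},\qquad v=1-\kappa^2(\tau\wedge s)\in[\delta,1],\qquad z^\pm=\pm\kappa Y+\sqrt v\,g.
\]
Choose $\rho$ uniformly. Given $\rho$, draw the pairs $(Z_j^+,Z_j^-)$ independently, the $j$th one from the law of $(z^+,z^-)$ given $Y=y_{\rho(j)}$. Then $Z^+-Z^-=2\kappa y_\rho$.

We treat $Z^+$; the argument for $Z^-$ is the same. Its density with respect to $\gamma_n$ is the function $f$ of Fact~\ref{fact:perm}, where $f_j$ is the density of $z^+$ given $Y=y_j$. Its distance from $\gamma_n$ is at most $(\|f\|^2-1)^{1/2}$. It thus suffices to prove that $\alpha\to0$ and $n\beta\to0$.

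Let $\phi_{a,v}$ be the density of $N(a,v)$ with respect to $\gamma_1$. For $0<v\le1$, a Gaussian integral gives
\begin{equation}\label{eq:phi}
\|\phi_{a,v}\|^2=\frac{e^{a^2/(2-v)}}{\sqrt{v(2-v)}}\le v^{-1/2}e^{a^2}.
\end{equation}
We have $f_j=\E[\phi_{\kappa Y,v}\mid Y=y_j]$. Moreover, $1/v\le1+\kappa^2\tau/\delta$ and $\E\tau=\E Y^2\le2L$. For $\kappa\le1/2$, the Jensen and Cauchy--Schwarz inequalities give
\[
1+\alpha\le\E\big[v^{-1/2}e^{\kappa^2Y^2}\big]\le(1+2L\kappa^2/\delta)^{1/2}L^{2\kappa^2}=1+o(1).
\]

To bound $\beta$, put $Y'=B_{\tau\wedge s}$. By the strong Markov property, $\kappa Y'+\sqrt v\,g$ has the law of $\kappa B_{1/\kappa^2}$, which is $\gamma_1$. In other words, $\E\phi_{\kappa Y',v}=1$. Since $Y'=Y$ on $\{\tau\le s\}$,
\[
\frac1n\sum_jf_j-1=\E\big[\phi_{\kappa Y,v}-\phi_{\kappa Y',v};\ \tau>s\big].
\]
By optional stopping, $Y'$ is a conditional expectation of $Y$, so $\E e^{(Y')^2/2}\le L$. Now~\eqref{eq:phi} and H\"older's inequality yield
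\[
\sqrt\beta\le\delta^{-1/4}\,\E\big[e^{\kappa^2Y^2/2}+e^{\kappa^2(Y')^2/2};\ \tau>s\big]
\le2\delta^{-1/4}L^{\kappa^2}\,\Prob\{\tau>s\}^{1-\kappa^2}.
\]
Lemma~\ref{lm:embed} and the choice of $\kappa$ give
\[
\Prob\{\tau>s\}\le C(L,\delta)\,e^{-(1-\delta)^{3/2}\pi/\kappa}=C(L,\delta)\,n^{-1/(2\sqrt{1-\delta})}.
\]
As $\kappa\to0$ and $\delta$ is fixed, we obtain $n\beta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gaussian}}

We begin with the example. Let $p=n^{-1/4}$ and $T=Q_{n,p}\cup(-Q_{n,p})$. Define $u$ by $\Prob\{X_1>u\}=p$, so that $u=(1+o(1))\sqrt{(\log n)/2}$. Put $\eta_j=1-p$ if $X_j>u$, and $\eta_j=-p$ otherwise. Then $\eta\in T$ and
\[
\E[X\mid\eta]=a\eta,\qquad a=\frac{\E[X_1\mid X_1>u]}{1-p}\ge u.
\]
Jensen's inequality and~\eqref{eq:seminorm} give $\we(T)\ge u$.

Next, apply Lemma~\ref{lm:test} with $m=n$ and $s_0^2=\frac12\log n-2\log\log n$. The failure probability is at most $s_0/(2\log n)=o(1)$. By Fact~\ref{fact:rotate}, for large $n$ the test $\{x:F_{2\pi/r}(x)\in\mathcal C_p\}$ satisfies~\eqref{eq:detectable} for every $r\ge2\pi/s_0$. Hence
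\[
\frac{\we(T)}{r(T)}\ge\frac{us_0}{2\pi}=\Big(\frac1{4\pi}+o(1)\Big)\log n.
\]

For the upper bound, fix $0<\delta<1/2$. Write $\bar y=\frac1n\sum_jy_j$. For $L>1$, let $h$ be the norm with unit ball
\[
K=\Big\{y\in\R^n:\ |\bar y|\le\frac L{\sqrt n},\quad\frac1n\sum_je^{(y_j-\bar y)^2/2}\le L\Big\}.
\]
We claim that $\E h(X)\le1+2\delta$ for some $L=L(\delta)$. Put $q=1+\delta$ and
\[
\Phi=\frac1n\sum_je^{(X_j-\bar X)^2/(2q^2)},\qquad\text{so that}\qquad\E\Phi\le(1-q^{-2})^{-1/2}.
\]
For $x\ge q$, concavity gives $\frac1n\sum_je^{(X_j-\bar X)^2/(2x^2)}\le\Phi^{q^2/x^2}$. Therefore
\[
\Prob\{h(X)>x\}\le(Lx)^{-2}+L^{-x^2/q^2}\,\E\Phi.
\]
The integral of the right side over $[q,\infty)$ tends to $0$ as $L\to\infty$, uniformly in $n$. This proves the claim.

Now let $T$ be any set allowed in the theorem, and put $w=\we(T)/(1+3\delta)$. Since $\E[wh(X)]<\we(T)$, formula~\eqref{eq:seminorm} provides $t\in T$ with $wt\in K$. Apply Lemma~\ref{lm:attack} to $y=w(t-\bar t\,\one)$, and set $r=2\kappa w$. Then
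\[
Z^-+rt_\rho=Z^++2\kappa w\bar t\,\one.
\]
The last term is deterministic and has length at most $2\kappa L=o(1)$. So the laws of both $Z^-$ and $Z^-+rt_\rho$ are within $o(1)$ of $\gamma_n$, uniformly in $T$.

Let $O\subset T$ be the finite set of coordinate permutations of $t$. If $\gamma_n(A)\ge0.9$, then
\[
\gamma_n(A-rO)\ge\Prob\{Z^-+rt_\rho\in A\}-o(1)\ge0.9-o(1).
\]
Hence $r$ is not detectable once $n$ is large in terms of $\delta$, and
\[
r(T)\ge\frac{4\pi(1-\delta)^2}{1+3\delta}\cdot\frac{\we(T)}{\log n}.
\]
Since $\delta$ can be arbitrarily small, the proof is complete.\qed

\section{Summary}

The failure of the focused width found in~\cite{Huang} does not depend on Gaussianity, on independence, or on the decay of a characteristic function. Every nondegenerate distribution on $\R^n$ admits a finite set of tricks whose focused width exceeds its detectability radius by a factor of at least $c\log n$. The tricks preserve a set of linear measurements of the sample. If $\sigma$ is the scale of the uncertainty left by these measurements, the radius is $O(\sigma)$, while the width is at least of order $\sigma\log n$.

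The set in Theorem~\ref{thm:main} depends on the distribution, and we have not optimized the constant $c$. The gap can be much larger than $\log n$ for particular laws, as the Laplace example of~\cite{Huang} shows. Our matching upper bound covers Gaussian data and permutation-invariant sets only. In that setting both the order $\log n$ and the constant $1/(4\pi)$ are exact.

\end{document}
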